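# Spectral Decay Shortens the Elastic Net Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decaying spectrum is known to speed up iterative solvers for the elastic net. This paper shows that it also limits the number of linear segments of the exact regularization path. For every prescribed upper bound on the eigenvalues, we determine the logarithm of the worst-case number of segments, up to factors polylogarithmic in the dimension and the condition number. In particular, with $d$ features and effective dimension $\mathsf d\ge1$, the worst case is $\exp(\tilde\Theta(\sqrt{d\,\mathsf d}))$. Exponential decay gives quasi-polynomial paths, and bounded numerical rank gives polynomial ones. The upper bounds hold for every response and require neither randomness nor general position.

## 1 Introduction

The elastic net [16] is a standard tool for sparse regression with correlated features. Given $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$, it solves

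$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad \frac1{2n}\|Ax-b\|_2^2+\frac{\gamma_2}2\|x\|_2^2+\gamma_1\|x\|_1. \tag{1}$$

When $\gamma_2>0$ is fixed and $\gamma_1$ ranges over $(0,\infty)$, the solution traces a piecewise linear curve, the *regularization path*. Homotopy methods [5, 16] follow this curve one segment at a time, so their cost is governed by the number $N$ of segments.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $C=\frac1nA^\top A$, and let $\kappa=1+\lambda_1/\gamma_2$. Strong correlations make these eigenvalues fall off quickly, and an iterative solver can largely ignore the small ones. The exact count $N$ is more delicate, because very small eigenvalues may create very many short segments. We show that the spectrum controls $N$ nonetheless.

### 1.1 Related work

#### 1.1.1 Iterative methods

Gonen, Orabona and Shalev-Shwartz [8] exploit spectral decay to precondition ridge regression. Mai and Johansson [10] extend this benefit to (1) through scaled proximal steps, and bound the resulting condition number using the spectral tail and the effective dimension. Both works concern an approximate solution at one parameter value.

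#### 1.1.2 Long paths

Murty [12] constructed complementarity problems of order $m$ in which a line meets all $2^m$ complementary cones, and Fathi [6] gave exponential examples with symmetric positive definite matrices. Gärtner, Jaggi and Maria [7] found exponentially long paths for support vector machines. Mairal and Yu [11] proved that the longest lasso path has exactly $(3^d+1)/2$ segments, and Sharma [14] attained this length with data of polynomial bit size.

#### 1.1.3 Short paths

Polynomial bounds are known for sparse signals and incoherent designs [4], for Hessians with sign or dominance structure [13], and after a Gaussian perturbation of the design [9]. If $C$ has rank exactly $r\ge1$, counting the cells of a hyperplane arrangement gives $N\le(2d)^{O(r)}$. Similar counts enter sample complexity bounds for parameter tuning [1]. They give nothing once the remaining eigenvalues are positive, however small.

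### 1.2 Contributions

The results of [10] suggest a question that, to our knowledge, has not been studied: *do spectral decay and small effective dimension shorten the exact path?*

We show that they do, and identify the governing quantity. Let $q_i=\lambda_i/(\lambda_i+\gamma_2)$ and define the *critical index*

$$r_\star=\max\{m\in\{1,\dots,d\}:\ m\le d\,q_1q_m\}, \tag{2}$$

with $r_\star=0$ if there is no such $m$. Our main result (Theorem 1) is

$$\log N=O\big((r_\star+1)\log^3(2d\kappa)\big).$$

Conversely, every sequence of eigenvalues dominates the spectrum of a data set with $N\ge2^{\lfloor r_\star/12\rfloor}$ (Theorem 2). Table 1 lists consequences. Its last row (Theorem 3) gives the exact exponent when no decay is assumed.

**Table 1.** Worst-case path length. The notation $\tilde\Theta$ hides powers of $\log(2d\kappa)$. The second and third rows assume $\gamma_2\le1$.

| Assumption | Worst-case $\log_2N$ |
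|---|---|
| $\lambda_{r+1}\le\gamma_2/\lceil1000d\kappa\rceil^2$ | $O((r+1)\log(2d\kappa))$ |
| $\lambda_i\le e^{-i}$ | $O(\log^4(2d/\gamma_2))$ |
| $\lambda_i\le i^{-p}$, $p>0$ | $\tilde\Theta(\min\{d,(d/\gamma_2)^{1/(p+1)}\})$ |
| effective dimension at most $d_0\in[1,d]$ | $\tilde\Theta(\sqrt{d\,d_0})$ |
| only a fixed bound $\kappa$ | $\big((\frac{\kappa-1}{\kappa+1})^2+o(1)\big)d$ |

The upper bound reduces path length to a mistake bound for a linear classifier. On a long path, many disjoint parameter windows share a set of features that reach the threshold in each window. We fit a classifier that labels these features positive, and prove that it misclassifies another feature that reaches the threshold nearby. Adding that feature costs only a polynomial factor in the number of windows. We then count mistakes with a determinant argument adapted from the second-order perceptron [2], together with the online sampling idea of [3].

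## 2 Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|u\|_M^2=u^\top Mu$, and $u_\pm=\max(\pm u,0)$ coordinatewise. We set $\lambda_i=q_i=0$ for $i>d$. All implied constants are universal, and

$$U=\lceil1000\,d\kappa\rceil.$$

**Definition 1 (Effective dimension).** The effective dimension of (1) is $\mathsf d=\sum_{i=1}^dq_i$.

Let $K=C/\gamma_2$, with eigenvalues $\mu_i=\lambda_i/\gamma_2$. Put $H=I+K$, $c=A^\top b/(n\gamma_2)$ and $t=\gamma_1/\gamma_2$. The solution $x(t)$ of (1) is characterized by

$$c-Hx(t)\in t\,\partial\|\cdot\|_1(x(t)). \tag{3}$$

Equivalently, $x(t)$ is obtained by soft-thresholding $c-Kx(t)$ at level $t$.

We treat the two signs of a feature separately. For indices in $\mathcal I=\{\pm1,\dots,\pm d\}$, define

$$p_{\pm i}=\pm K^{1/2}e_i,\qquad \hat c_{\pm i}=\pm c_i,\qquad f_{\pm i}(t)=\pm(c-Kx(t))_i-t.$$

Let $P$ have rows $p_j^\top$, so that $P^\top P=2K$. Since $x_i=(f_i)_+-(f_{-i})_+$, we have

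$$f(t)+PP^\top f(t)_+=\hat c-t\mathbf 1. \tag{4}$$

**Definition 2 (Active and switching sets).** The active set at $t$ is $S(t)=\{j:f_j(t)>0\}$. The switching set of an interval $J$ is $Z(J)=\{j:f_j\text{ vanishes somewhere on }J\}$.

An active set contains at most one of $\pm i$. By continuity, $S(s)\triangle S(t)\subseteq Z(J)$ for $s,t\in J$. Taking convex combinations in (3) shows that each active set occurs on an interval, on which $x$ is affine. Hence $N\le3^d$, and there are $N$ parameter values with distinct active sets.

**Property 1 (Chords).** *For $s\ne t$, let $v=(x(s)-x(t))/(t-s)$ and $\bar\rho=K^{1/2}v$. Then $v_i(Hv)_i\le|v_i|$ for all $i$, $\|v\|^2\le d$, $\|\bar\rho\|^2\le q_1d$, and*

$$f(t)-f(s)=(t-s)(P\bar\rho-\mathbf 1). \tag{5}$$

*In particular, every $f_j$ is $(U/2)$-Lipschitz.*

*Proof.* See Appendix A. ∎

## 3 Building Block 1: Separated Windows

Segments can be arbitrarily short and kinks arbitrarily shallow, so we need a notion of smallness that adapts to the local scale. Fix $s>0$, let $D_s$ be the diagonal indicator matrix of $S(s)$, and define

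$$\xi^s(t)=f(t)_+-D_sf(t),\qquad \Delta(s,t)=\|\xi^s(t)\|_\infty.$$

The entry $\xi_j^s(t)$ equals $|f_j(t)|$ if $j\in S(s)\triangle S(t)$, and is zero otherwise. Thus $\xi^s(t)\ge0$ and $\Delta(s,t)\le\frac U2|t-s|$. Put

$$M_s=I+P^\top D_sP,\qquad G_s=PM_s^{-1}P^\top=(I+PP^\top D_s)^{-1}PP^\top.$$

Then $I\preceq M_s\preceq H$. By (4), the function

$$\varphi^s(t):=f(t)+G_s\xi^s(t)=(I+PP^\top D_s)^{-1}(\hat c-t\mathbf 1) \tag{6}$$

is affine in $t$. All bending of the path, as seen from $s$, is therefore generated by the nonnegative vector $\xi^s(t)$.

**Definition 3 (Separated family).** A *family* is a finite collection of disjoint compact intervals in $(0,\infty)$, called *windows*. Each window contains a marked point, and the marks have distinct active sets. We write $J_t$ for the window with mark $t$. The family is *separated* if all distinct marks $s,t$ satisfy

$$\Delta(s,t)>0\qquad\text{and}\qquad|f_j(t)|\le U^{-6}\Delta(s,t)\quad\text{for all }j\in Z(J_t). \tag{7}$$

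In particular, distinct marks of a separated family satisfy

$$|f_j(t)|\le\tfrac12U^{-5}|t-s|\qquad\text{for all }j\in Z(J_t). \tag{8}$$

**Lemma 1.** *Every family $\mathcal F$ has a separated subfamily with at least $|\mathcal F|/U^{13}$ windows.*

*Proof.* See Appendix B. ∎

## 4 Building Block 2: A Classifier for Switching Features

### 4.1 Description of the Classifier

For $s>0$ and $T\subseteq\mathcal I$, consider the ridge regression problem

$$V_s(T)=\min_{\rho\in\mathbb R^d}\Big\{\|\rho\|_{M_s}^2+U^2\sum_{j\in T}(p_j^\top\rho-1)^2\Big\}, \tag{9}$$

with minimizer $\rho_s(T)$. We say that $(s,T)$ *misses* $j$ if $p_j^\top\rho_s(T)<1/2$. The next lemma shows that the features in $T$ cannot keep switching unless a missed feature switches too.

**Lemma 2.** *Consider a separated family of $4d^2+3$ windows with convex hull $J$, and suppose that $T\subseteq Z(J_t)$ for every mark $t$. Then there is a mark $s$, neither the first nor the last, such that $(s,T)$ misses some $j\in Z(J)$.*

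*Proof.* See Appendix C. ∎

### 4.2 Bounding the Cost

If $T$ switches in two separated windows, (5) and (8) show that the chord vector $\bar\rho$ fits the labels in (9) almost exactly. Its $M_s$-norm can still be large, because of features that leave the active set along the chord. A small set of representatives controls these features.

**Lemma 3.** *For each $s>0$ there is a set $R_s\subseteq\mathcal I$ with the following property. If $s<t$ are marks of a separated family and*

$$R_s\cap Z([s,t])\subseteq T\subseteq Z(J_s)\cap Z(J_t),$$

*then $V_s(T)\le30q_1d+1$. Moreover:*

1. *$R_s=\emptyset$ if $\kappa\le2$;*
2. *$|R_s|=O\big(\log(2d)\,(1+\sum_i\log(1+2\mu_i))\big)$;*
3. *$|R_s|\le3(r+1)$ if $\mu_{r+1}\le U^{-2}$.*

*Proof.* See Appendix D. ∎

## 5 Global Path Complexity

The two building blocks combine to give the main result.

**Theorem 1.** *For all $A$, $b$ and $\gamma_2>0$,*

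$$\log N=O\big((r_\star+1)\log^3(2d\kappa)\big).$$

*If $\lambda_{r+1}\le\gamma_2/U^2$ for some $r\ge0$, then $N\le(2d\kappa)^{O(r+1)}$.*

*Proof.* Let $Q=2d(4d^2+3)U^{13}$, and let $u$ be the largest integer with $Q^u\le N$. Since $\log Q=O(\log(2d\kappa))$, it suffices to bound $u$.

*Step 1: a long path produces a long sequence of features.* We construct distinct indices $j_1,\dots,j_u$ and families $\mathcal F_0,\dots,\mathcal F_u$. With $T_k=\{j_1,\dots,j_k\}$, we require $|\mathcal F_k|\ge Q^{u-k}$ and $T_k\subseteq Z(J)$ for all $J\in\mathcal F_k$. We also require that, for every mark $s$ of $\mathcal F_k$ and every $l\le k$, one of the following holds:

- (i) $j_l\in R_s$;
- (ii) $(s,T_{l-1})$ misses $j_l$, and $V_s(T_{l-1})\le30q_1d+1$.

Let $\mathcal F_0$ consist of $N$ single points with distinct active sets. Given $\mathcal F_k$ with $k<u$, pass to a separated subfamily by Lemma 1. From it, form $2dQ^{u-k-1}$ disjoint groups of $4d^2+3$ consecutive windows. Replace each group by its convex hull $J$, marked at the point $s$ that Lemma 2 supplies for $T_k$.

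Each new window nominates an index in $Z(J)\setminus T_k$. If $R_s\cap Z(J)\not\subseteq T_k$, it nominates an element of $(R_s\cap Z(J))\setminus T_k$, which satisfies (i). Otherwise Lemma 3, applied to $s$ and the last mark of the group, gives $V_s(T_k)\le30q_1d+1$. The window then nominates the missed index from Lemma 2, which satisfies (ii). This index is outside $T_k$, since a missed element of $T_k$ would force $V_s(T_k)\ge U^2/4>31d$.

Let $j_{k+1}$ be the most frequently nominated of the $2d$ indices, and let $\mathcal F_{k+1}$ consist of the windows that nominated it. Every new mark is an old mark, so all requirements are preserved.

*Step 2: counting the mistakes.* Fix a mark $s$ of $\mathcal F_u$. At most $|R_s|$ steps satisfy (i). Discard the last step satisfying (ii), if there is one, and let $i_1,\dots,i_m$ be the indices added at the other such steps. Then $u\le|R_s|+m+1$. Assume $m\ge1$.

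The value $V_s(T)$ is nondecreasing in $T$. Completing the square gives, for $j\notin T$,

$$V_s(T\cup\{j\})-V_s(T)=\frac{U^2\,(1-p_j^\top\rho_s(T))^2}{1+U^2p_j^\top B^{-1}p_j},\qquad B=M_s+U^2\sum_{i\in T}p_ip_i^\top.$$

Let $B_l=I+U^2\sum_{k\le l}p_{i_k}p_{i_k}^\top$. When $i_l$ is added we have $B\succeq B_{l-1}$, so the increase is at least $\frac{U^2}4\det B_{l-1}/\det B_l$. The bound in (ii) at the discarded step and the arithmetic–geometric mean inequality yield

$$30q_1d+1\ge\frac{U^2m}4(\det B_m)^{-1/m}.$$

The matrix $B_m-I$ has rank at most $m$ and is dominated by $2U^2K$. Hence $\det B_m\le U^{3r}(1+2U^2\mu_{r+1})^m$ for every $r\ge0$, and

$$m\le4(30q_1d+1)(U^{-2}+2\mu_{r+1})\,U^{3r/m}. \tag{10}$$

*Step 3: inserting the spectrum.* Take $r=r_\star$, so that $dq_1q_{r+1}<r+1$. If $q_{r+1}>1/2$, then $d<4(r+1)$ and the bound $N\le3^d$ suffices.

Otherwise $\mu_{r+1}\le2q_{r+1}\le1$. By (10), either $m<3r\log_2U$ or $m=O(r+1)$. If $\kappa\le2$, then $R_s$ is empty. If $\kappa>2$, then $q_1>1/2$ and

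$$\sum_i\log(1+2\mu_i)\le r\log(2\kappa)+2d\mu_{r+1}\le r\log(2\kappa)+8(r+1).$$

Lemma 3 now gives $u=O((r+1)\log^2(2d\kappa))$, which proves the first claim.

If $\mu_{r+1}\le U^{-2}$ for some $r$, then (10) gives $m\le U^{3r/m-1}$, so $m\le3r$. Together with $|R_s|\le3(r+1)$, this gives $u\le6r+4$ and proves the second claim. ∎

## 6 Worst-Case Data Sets

The lower bounds use a folding construction in the spirit of Murty [12], rescaled so that the matrix is symmetric and close to the identity.

**Lemma 4.** *For $m\ge1$ and $\eta\in(0,1)$, there are a symmetric matrix $W$ and vectors $g_0,g_1\in\mathbb R^m$, with $\|W-I\|\le\eta$ and $\|g_1\|\le\eta$, such that*

$$u(t)=\operatorname*{argmin}_{u\ge0}\big\{\tfrac12u^\top Wu-(g_0+tg_1)^\top u\big\}$$

*takes each of the $2^m$ supports on an open subinterval of $(1,2)$. Moreover, $0\le Wu(t)-g_0-tg_1\le\mathbf 1$ on $(1,2)$.*

**Theorem 2.** *Fix $\gamma_2>0$ and a sequence $\bar\lambda_1\ge\dots\ge\bar\lambda_d\ge0$ with critical index $r_\star$. There is a data set with $\lambda_i\le\bar\lambda_i$ for all $i$ and $N\ge2^{\lfloor r_\star/12\rfloor}$.*

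*Proofs.* See Appendix E. ∎

**Remark 1.** One cannot ask for $\lambda_i=\bar\lambda_i$ in general, since $N\le d+1$ whenever $C$ is a multiple of the identity.

**Remark 2.** Theorem 1 depends on the fact that the varying parameter is $\gamma_1$. For $t\in(1,2)$, the vector $u(t)$ of Lemma 4 also minimizes $\frac12u^\top Wu-(\mathbf 1+g_0+tg_1)^\top u+\|u\|_1$ over $\mathbb R^m$. The scaled proximal mapping of the $\ell_1$-norm can therefore have $2^m$ pieces along a line of *inputs*, even for a metric arbitrarily close to the identity.

**Corollary 1.** *Every data set satisfies $\log N=O\big((1+\sqrt{d\,\mathsf d})\log^3(2d\kappa)\big)$. For every $d_0\in[1,d]$, there is a data set with $\mathsf d\le d_0$, $\kappa\le2$ and $N\ge2^{\lfloor\sqrt{d\,d_0}/48\rfloor}$.*

*Proof.* If $r_\star\ge1$, then $r_\star^2\le d\,r_\star q_{r_\star}\le d\,\mathsf d$, so Theorem 1 gives the upper bound. For the lower bound, let $m=\lfloor\sqrt{d\,d_0}/4\rfloor$, which we may assume is positive. Apply Theorem 2 to the sequence with $q_1=1/2$, $q_2=\dots=q_m=2m/d$, and $q_i=0$ for $i>m$. Its critical index is $m$, and $\sum_iq_i\le1/2+d_0/8\le d_0$. ∎

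When only the largest eigenvalue is constrained, Lemma 1 also identifies the constant in the exponent.

**Theorem 3.** *Let $N(d,\kappa)$ be the largest $N$ over data sets with $d$ features and $1+\lambda_1/\gamma_2\le\kappa$. With $\varepsilon=(\kappa-1)/(\kappa+1)$,*

$$\varepsilon^2d-1\le\log_2N(d,\kappa)\le\varepsilon^2d+O\big(\sqrt{d\log(2d\kappa)}\big).$$

*Proof.* See Appendix F. ∎

## 7 Conclusions

Spectral decay limits the combinatorial complexity of the elastic net. Up to polylogarithmic factors, the worst-case exponent is the critical index (2). Under a bound on the effective dimension, this is the geometric mean of the effective and ambient dimensions. It remains open whether the factor $\log^3(2d\kappa)$ in Theorem 1 can be replaced by $\log(2d)$.

## References

[1] M.-F. Balcan, M. Khodak, D. Sharma and A. Talwalkar. Provably tuning the ElasticNet across instances. *NeurIPS*, 2022.

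[2] N. Cesa-Bianchi, A. Conconi and C. Gentile. A second-order perceptron algorithm. *SIAM J. Comput.* 34, 2005.

[3] M. B. Cohen, C. Musco and J. Pachocki. Online row sampling. *APPROX/RANDOM*, 2016.

[4] D. L. Donoho and Y. Tsaig. Fast solution of $\ell_1$-norm minimization problems when the solution may be sparse. *IEEE Trans. Inform. Theory* 54, 2008.

[5] B. Efron, T. Hastie, I. Johnstone and R. Tibshirani. Least angle regression. *Ann. Statist.* 32, 2004.

[6] Y. Fathi. Computational complexity of LCPs associated with positive definite symmetric matrices. *Math. Programming* 17, 1979.

[7] B. Gärtner, M. Jaggi and C. Maria. An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.* 3, 2012.

[8] A. Gonen, F. Orabona and S. Shalev-Shwartz. Solving ridge regression using sketched preconditioned SVRG. *ICML*, 2016.

[9] Y. Li and Y. Singer. The well tempered Lasso. *ICML*, 2018.

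[10] V. V. Mai and M. Johansson. Curvature-exploiting acceleration of elastic net computations. arXiv:1901.08523, 2019.

[11] J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012.

[12] K. G. Murty. Computational complexity of complementary pivot methods. *Math. Programming Study* 7, 1978.

[13] J.-S. Pang and S. Han. Some strongly polynomially solvable convex quadratic programs with bounded variables. *SIAM J. Optim.* 33, 2023.

[14] D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.

[15] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[16] H. Zou and T. Hastie. Regularization and variable selection via the elastic net. *J. R. Stat. Soc. B* 67, 2005.

## Appendix A. Proof of Property 1

By symmetry, assume $s<t$. Write (3) as $c-Hx(t)=t\sigma(t)$, where $\sigma(t)$ is a subgradient of the $\ell_1$-norm at $x(t)$. Then

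$$Hv=\sigma(t)+\frac s{t-s}\big(\sigma(t)-\sigma(s)\big).$$

Monotonicity of $\partial|\cdot|$ gives $v_i(\sigma_i(t)-\sigma_i(s))\le0$, so $v_i(Hv)_i\le|v_i|$. Summing gives $\|v\|_H^2\le\|v\|_1\le\sqrt d\,\|v\|_H$, and hence $\|v\|^2\le\|v\|_H^2\le d$. Since $K\preceq q_1H$, we also get $\|\bar\rho\|^2\le q_1d$. Equation (5) follows from the definition of $f$, and $|p_j^\top\bar\rho-1|\le\sqrt{\kappa d}+1\le U/2$. ∎

## Appendix B. Proof of Lemma 1

Fix a mark $s$. We show that (7) fails for at most $U^{12}$ marks $t$. The graph joining two marks when (7) fails in either order then has average degree at most $2U^{12}$. By Turán's theorem, it has an independent set of size at least $|\mathcal F|/(2U^{12}+1)$, which proves the lemma. We drop the index $s$ from $D_s$, $G_s$, $\xi^s$ and $\varphi^s$.

*A stability estimate.* Let $\Phi(u)=u+PP^\top u_+$ and $w=\Phi(u)-\Phi(u')$. Then $w^\top(u_+-u'_+)\ge\|u_+-u'_+\|^2$, so $\|u_+-u'_+\|\le\|w\|$. As $1+\|PP^\top\|\le2\kappa$, it follows that $\|u-u'\|\le2\kappa\|w\|$.

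Let $\Lambda=2D-I$, and define

$$\Psi(h)=h+\Lambda Gh_-=\Lambda(I+PP^\top D)^{-1}\Phi(\Lambda h).$$

Since $\|I+PP^\top D\|\le2\kappa$, we obtain

$$\|h-h'\|\le4\kappa^2\|\Psi(h)-\Psi(h')\|\qquad\text{for all }h,h'. \tag{11}$$

Put $h(t)=\Lambda f(t)$. Then $h(t)_-=\xi(t)$, and $\psi(t):=\Psi(h(t))=\Lambda\varphi(t)$ is affine. The function $e(t)=\|\psi(t)_-\|_1$ is convex, and

$$\|\xi(t)\|\le4\kappa^2e(t),\qquad e(t)\le4d\kappa\,\Delta(s,t). \tag{12}$$

The first inequality follows from (11) with $h'=\psi_+=\Psi(\psi_+)$. The second follows from $\|\psi_-\|\le(1+\|G\|)\|\xi\|\le2\kappa\|\xi\|$.

*Windows meeting the zeros of $e$.* The zero set of $e$ is an interval $I_0$. On it, $h=\psi$ is affine and nonnegative, so at most three active sets occur: one in the interior and one at each endpoint. Thus at most three windows lie inside $I_0$, and at most five meet it. By (12), every other window has $\Delta(s,t)>0$ at its mark.

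*The remaining windows.* Outside $I_0$, define coordinatewise

$$\bar\psi=\min\{\psi/e,\ 8\kappa^3+1\},\qquad \bar h=\bar\psi-\Lambda G\xi/e.$$

By (12), $\|G\xi/e\|_\infty\le8\kappa^3$. For each $j$, therefore, either $\bar h_j=h_j/e$ or both numbers are at least $1$. It follows that $\bar h_-=\xi/e$ and $\Psi(\bar h)=\bar\psi$.

The function $e$ has at most $2d+1$ affine pieces. On each piece, outside $I_0$, the ratio $\psi_j/e$ is monotone and at least $-1$. The total variations of the coordinates of $\bar\psi$ consequently sum to at most

$$2d(2d+1)(8\kappa^3+2)\le60d^2\kappa^3.$$

By (11), the diameters of the sets $\bar h(J)$, over windows $J$ disjoint from $I_0$, sum to at most $240d^2\kappa^5$. All but $960d^3\kappa^6U^6$ of them are thus at most $\delta=U^{-6}/(4d\kappa)$.

Suppose that $\bar h(J_t)$ has diameter at most $\delta$, and let $j\in Z(J_t)$. Then $\bar h_j$ vanishes somewhere on $J_t$, so $|\bar h_j(t)|\le\delta<1$. Hence $\bar h_j(t)=h_j(t)/e(t)$, and (12) gives $|f_j(t)|\le\delta e(t)\le U^{-6}\Delta(s,t)$. The number of failures is at most $5+960d^3\kappa^6U^6\le U^{12}$. ∎

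## Appendix C. Proof of Lemma 2

Call a mark *inner* if it is neither the first mark $t_-$ nor the last mark $t_+$. Suppose that $(s,T)$ misses no element of $Z(J)$, for every inner mark $s$.

Fix an inner mark $s$ and write $\rho=\rho_s(T)$. Set $w_j=U^2(1-p_j^\top\rho)$ for $j\in T$, and $w_j=0$ otherwise. Optimality in (9) gives $M_s\rho=P^\top w$, so $P\rho=G_sw$. Comparison with the zero vector gives $V_s(T)\le2dU^2$, whence

$$\|w\|_1\le2dU^2\le U^3,\qquad\|P\rho\|_1\le\sqrt{2d}\,\sqrt{2\kappa}\,\sqrt{2d}\,U\le U^2.$$

By (6), the function

$$\ell_s(t)=w^\top\varphi^s(t)=w^\top f(t)+(P\rho)^\top\xi^s(t)$$

is affine. Let $t\ne s$ be a mark. By (7), $|w^\top f(t)|\le U^{-3}\Delta(s,t)$. The vector $\xi^s(t)$ is nonnegative and supported on $Z(J)$, where every entry of $P\rho$ is at least $1/2$. Therefore

$$\tfrac14\Delta(s,t)\le\ell_s(t)\le2U^2\Delta(s,t). \tag{13}$$

Since $\xi^s(s)=0$, applying (7) with the two marks exchanged gives

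$$\ell_s(s)\le U^{-3}\Delta(t,s). \tag{14}$$

The positive number $\Delta(s,t_-)$ is one of the $2d$ numbers $|f_j(t_-)|$, and likewise at $t_+$. There are $4d^2+1$ inner marks, so two of them, $s\ne s'$, satisfy $\Delta(s,t_\pm)=\Delta(s',t_\pm)$. By (13), $\ell_s\le8U^2\ell_{s'}$ at both $t_-$ and $t_+$. Both functions are affine, so this inequality also holds at $s'$. Using (13) and (14),

$$\tfrac14\Delta(s,s')\le\ell_s(s')\le8U^2\ell_{s'}(s')\le\frac8U\,\Delta(s,s').$$

This is impossible, since $\Delta(s,s')>0$ and $U\ge1000$. ∎

## Appendix D. Proof of Lemma 3

Let $v,\bar\rho$ be the chord vectors of Property 1 for $s,t$. By (5) and (8), $|p_j^\top\bar\rho-1|\le U^{-5}$ for $j\in T$. Hence $V_s(T)\le\|\bar\rho\|_{M_s}^2+1$, and it suffices to prove $\|\bar\rho\|_{M_s}^2\le30q_1d$. If $\kappa\le2$, this follows from $M_s\preceq2I$, and we take $R_s=\emptyset$. Assume from now on that $\kappa>2$, so $q_1>1/2$.

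*Choice of $R_s$.* Put $z_j=(p_j,-d^{-1/2})\in\mathbb R^{d+1}$. Then $\sum_jz_jz_j^\top=\operatorname{diag}(2K,2)$. The sets $Z([s,t])$ increase with $t$, so we can order $\mathcal I$ in such a way that each of them is a prefix. Let $R_s$ be a smallest set $R$ satisfying

$$\sum_{j\in Z}z_jz_j^\top\preceq2I+2U^2\sum_{j\in Z\cap R}z_jz_j^\top\qquad\text{for every prefix }Z. \tag{15}$$

*The cost.* Evaluate (15) for $Z=Z([s,t])$ at the vector $(\bar\rho,\sqrt d)$, whose squared norm is at most $2d$. Since $Z\cap R_s\subseteq T$,

$$\sum_{j\in Z}(p_j^\top\bar\rho-1)^2\le4d+4dU^{-8}\le5d.$$

An index $j=\pm i$ in $S(s)\setminus Z$ is active at both $s$ and $t$, so $|p_j^\top\bar\rho-1|=|v_i|$. Thus $\sum_{j\in S(s)}(p_j^\top\bar\rho-1)^2\le6d$, and

$$\|\bar\rho\|_{M_s}^2=\|\bar\rho\|^2+\sum_{j\in S(s)}(p_j^\top\bar\rho)^2\le d+12d+2d\le30q_1d.$$

*Item 2.* We sample by online leverage scores, following [3]. Number the vectors $1,\dots,2d$ in the chosen order, and let

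$$B_k=I+\sum_{j\le k}z_jz_j^\top,\qquad \tau_j=z_j^\top B_j^{-1}z_j=1-\frac{\det B_{j-1}}{\det B_j}.$$

Then $\sum_j\tau_j\le\log\det B_{2d}=\log3+\sum_i\log(1+2\mu_i)$. Include each $j$ in $R$ independently with probability $\pi_j=\min\{1,1/d+\theta\tau_j\}$, where $\theta=8\log(8d(d+1))$.

We use the following matrix Chernoff bound [15]. If independent positive semidefinite matrices of order $d+1$ have norms at most $1/\theta$ and their sum has mean $I$, then the sum dominates $I/2$ except with probability at most $(d+1)e^{-\theta/8}$. Apply it to

$$B_k^{-1/2}\Big(I+\sum_{j\in R,\ j\le k}\pi_j^{-1}z_jz_j^\top\Big)B_k^{-1/2}.$$

Terms with $\pi_j<1$ have norm at most $\tau_j/\pi_j\le1/\theta$, and the deterministic terms can be split into pieces that small. Take a union bound over $k$ and use $\pi_j\ge1/d$. With probability at least $3/4$, we get $B_k\preceq2I+2d\sum_{j\in R,\,j\le k}z_jz_j^\top$ for all $k$, which implies (15). By Markov's inequality, $|R|\le4+2\theta\sum_j\tau_j$ with probability at least $1/2$. Some outcome has both properties.

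*Item 3.* Start with $R=\emptyset$ and scan the indices in order, maintaining $B=I+U^2\sum_{j\in R}z_jz_j^\top$. Add $j$ to $R$ if $z_j^\top B^{-1}z_j>1/d$. After $j$ is processed, $z_jz_j^\top\preceq B/d$ whether or not it was added. Summing over a prefix gives (15).

Each addition multiplies $\det B$ by at least $U^2/d\ge3U$. If $\mu_{r+1}\le U^{-2}$, at most $r+1$ eigenvalues of $B$ exceed $3$, and none exceeds $U^3$. Since $B-I$ has rank at most $|R|$, we obtain $(3U)^{|R|}\le U^{3(r+1)}3^{|R|}$. Hence $|R|\le3(r+1)$. ∎

## Appendix E. Proofs of Lemma 4 and Theorem 2

*Proof of Lemma 4.* For $t\in(1,2)$, let $z_1=t-3/2$ and $z_{i+1}=|z_i|-2^{-i-1}$. Every strict sign pattern of $z\in\mathbb R^m$ occurs: choose $z_m\in(-2^{-m},2^{-m})$ with the desired sign and solve backwards by $z_i=\pm(z_{i+1}+2^{-i-1})$. Since $|z_i|=2(z_i)_+-z_i$, induction gives

$$z+Ez_+=a(t)$$

for a strictly lower triangular matrix $E$ and an affine function $a$.

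Let $X=\operatorname{diag}(\tau,\tau^2,\dots,\tau^m)$ and $W=I+XEX^{-1}+X^{-1}E^\top X$. As $\tau\downarrow0$,

$$W\to I,\qquad E_\tau:=X^{-1}(W-I)X=E+X^{-2}E^\top X^2\to E.$$

Fix a strict sign pattern and a value of $t$ realizing it. Let $D$ be the diagonal indicator of its positive entries. For small $\tau$, the vector $z'=(I+E_\tau D)^{-1}a(t)$ has the same strict pattern, and this persists for nearby $t$. Thus $z'+E_\tau z'_+=a(t)$.

The vector $u=Xz'_+$ satisfies $Wu-Xa(t)=Xz'_-\ge0$, with complementary supports. It is therefore optimal when $g_0+tg_1=Xa(t)$. One sufficiently small $\tau$ works for all $2^m$ patterns. Finally, multiplying $g_0,g_1$ by a small positive constant preserves the supports and gives the remaining bounds. ∎

*An embedding.* Let $1\le m<d$, $k=d-m$, $\alpha>-1$ and $\beta\ge0$. Take $W,g_0,g_1$ from Lemma 4, and put $g=\mathbf 1+g_1$. For $x=(x',x'')\in\mathbb R^k\times\mathbb R^m$ and $\zeta=\mathbf 1^\top x'$, define $H\succ0$ and $c$ by

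$$x^\top Hx=\|x'\|^2-\frac{\zeta^2}k+\frac{1+\alpha}k(\zeta+g^\top x'')^2+(1+\beta)\|x''\|_W^2,\qquad c=(c_0\mathbf 1,\ c_0g+g_0). \tag{16}$$

For $t\in(1,2)$, consider

$$x''=\frac{u(t)}{1+\beta},\qquad x'=\Big(\frac{c_0-t}{1+\alpha}-\frac{g^\top x''}k\Big)\mathbf 1.$$

If $c_0$ is large, then $x'>0$ throughout this interval. Direct substitution gives

$$c-Hx=\big(t\mathbf 1,\ \ t\mathbf 1-(Wu(t)-g_0-tg_1)\big).$$

The entries of the second block lie in $[0,t]$ and equal $t$ on the support of $u(t)$. Hence (3) holds. Open intervals with different supports lie in different segments, so the path has at least $2^m$ segments.

As $\eta\to0$, the matrix $H$ tends to a limit $H_0$. This limit acts as $1$ on the zero-sum vectors of the first block, and as $1+\beta$ on those of the second. On the plane spanned by the two normalized all-ones vectors, it acts as

$$\begin{pmatrix}1+\alpha&(1+\alpha)\sqrt\nu\\(1+\alpha)\sqrt\nu&1+\beta+(1+\alpha)\nu\end{pmatrix},\qquad\nu=\frac mk. \tag{17}$$

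*Proof of Theorem 2.* Let $q_i$ refer to the prescribed sequence, and write $r=r_\star$. We may assume $r\ge12$. Use (16) with $m=\lfloor r/12\rfloor$, $\alpha=q_1/4$ and $\beta=q_r/2$. Then

$$(1+\alpha)\nu\le\frac54\cdot\frac r{11d}<\frac r{8d}\le\alpha\beta.$$

After subtracting the identity, the matrix (17) has determinant $\alpha\beta-(1+\alpha)\nu\in(0,\alpha\beta)$ and trace less than $\alpha+\beta+\alpha\beta<q_1$. Its larger eigenvalue is at least $\alpha$, so its smaller one lies in $(0,\beta)$.

Let $\mathcal V=\operatorname{span}(\mathbf 1)\times\mathbb R^m$. By (16), $K=H-I$ vanishes on $\mathcal V^\perp$ for every $\eta$. For small $\eta$, it is positive definite on $\mathcal V$, with largest eigenvalue below $q_1$ and the other $m$ eigenvalues below $q_r$. Since $m+1\le r$ and $q_i\le\bar\lambda_i/\gamma_2$, the spectrum of $\gamma_2K$ is dominated by the prescribed sequence.

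Take $n=d$ and $A=\sqrt{n\gamma_2}\,K^{1/2}$. Because $c\in\mathcal V=\operatorname{range}K$, there is a response $b$ with $A^\top b=n\gamma_2c$. ∎

## Appendix F. Proof of Theorem 3

*Lower bound.* Let $m=\lceil\varepsilon^2d\rceil-1$, which we may assume is positive. Use (16) with $\alpha=-m/d$ and $\beta=0$. The eigenvalues of (17) are $1\pm\sqrt{m/d}$, and all other eigenvalues of $H_0$ equal $1$. Since $\sqrt{m/d}<\varepsilon$, the condition number of $H$ is below $\kappa$ for small $\eta$. Rescaling $H$ only rescales $x(t)$, so we may arrange $I\prec H\preceq\kappa I$. We then choose $A,b$ as in Appendix E.

*Upper bound.* We first claim that, if $s\ne t$ and $B\subseteq\mathcal I$ satisfy

$$|f_j(s)|,\ |f_j(t)|\le\eta|t-s|\qquad\text{for all }j\in B,\qquad\text{where }\eta=U^{-5}, \tag{18}$$

then $|B|\le\varepsilon^2d+1$.

Assume $B\neq\emptyset$. Let $v$ be the chord vector and put $y=Hv$. For $j=\pm i\in B$, soft-thresholding gives $|x_i|\le|f_j|$, so $|v_i|\le2\eta$. By (5), $\pm y_i\ge1-4\eta$. In particular, $B$ involves $|B|$ different features. Let $Y\le d-|B|$ be the sum of $\min\{y_i^2,1\}$ over the other features. Property 1 gives

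$$v^\top y\le2\eta d+\|v\|\sqrt Y,\qquad\text{while}\qquad\|y\|\ge(1-4\eta)\sqrt{Y+|B|}.$$

Also, $\|v\|\|y\|\ge\|y\|^2/\kappa\ge1/(4\kappa)$. The Kantorovich inequality states that $v^\top Hv\ge\sqrt{1-\varepsilon^2}\,\|v\|\|Hv\|$ when $I\preceq H\preceq\kappa I$. Therefore

$$\sqrt{1-\varepsilon^2}\le\sqrt{1-|B|/d}+16\eta d\kappa.$$

Both square roots lie in $[0,1]$, so $|B|\le\varepsilon^2d+32\eta d^2\kappa$. This proves the claim.

Now fix an integer $L\ge1$, put $F=U^{7L+13}$, and suppose $N\ge F$. From $N$ points with distinct active sets, form $F$ groups of $\lfloor N/F\rfloor$ consecutive points, and mark one point in the hull of each group. Active sets within a window $J$ agree outside $Z(J)$, so $|Z(J)|\ge\log_2\lfloor N/F\rfloor$; a similar count appears in [9]. Lemma 1 gives a separated subfamily whose set of marks $E_1$ has at least $U^{7L}$ elements.

Given $E_l$, cut its convex hull into $U^7$ equal parts, and let $E_{l+1}$ consist of the marks of $E_l$ in a most populated part. Then $|E_L|\ge2$. Choose $s\in E_L$, let $t_l\in E_l$ be farthest from $s$, and put $a_l=|t_l-s|>0$. We have $a_{l+1}\le2U^{-7}a_l\le U^{-6}a_l$.

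The $L$ intervals $(U^{-5}a_l,Ua_l]$ are disjoint, so one of them contains $|f_j(s)|$ for at most $2d/L$ indices $j$. Fix this $l$. Every $j\in Z(J_{t_l})$ satisfies $|f_j(t_l)|\le U^{-5}a_l$ by (8), and hence $|f_j(s)|\le Ua_l$. All but $2d/L$ of these indices therefore satisfy (18) with $t=t_l$. The claim gives

$$\log_2N\le\varepsilon^2d+2+\frac{2d}L+(7L+13)\log_2U,$$

which also holds when $N<F$. If $\log U\le d$, take $L=\lceil\sqrt{d/\log U}\,\rceil$. Otherwise the stated bound follows from $N\le3^d$. ∎
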